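# Minimax-Optimal Ambiguity Sets for the Online Learning of Parameterized Uncertain Dynamical Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a Wasserstein ambiguity set for the next state of an unknown dynamical environment can be made from $T$ observed transitions. First, we consider known mean behavior and a disturbance with $n$ independent subGaussian components, as in Li, Fooladivanda and Martínez. For $T\ge n$ and fixed confidence, the optimal radius has order $n^{3/4}/\sqrt T$. Their construction gives $T^{-1/\max\{n,2\}}$, and existing bounds for product distributions give $\min\{n/\sqrt T,\sqrt n/T^{1/4}\}$. Our rate needs only a moment of order above four, and it fails below four. Second, we treat mean behaviors with unknown, drifting parameters and obtain a computable radius that is valid in closed loop. For well-conditioned data, matching lower bounds show that this radius is optimal in the dimension, number of parameters, sample size, confidence, drift and prediction horizon.

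## I. Introduction

A controller in an unknown environment needs a prediction of the next state together with a guarantee on that prediction. A Wasserstein *ambiguity set* provides both. Its radius bounds the error in the expectation of every 1-Lipschitz cost, so any excess in the radius makes decisions more conservative. We ask for the smallest radius that one trajectory can certify.

Li, Fooladivanda and Martínez [1] construct such sets online when the mean behavior is a combination of $p$ known predictors and the disturbance has $n$ independent subGaussian components. Their radius, used again in [2], has the form $\epsilon+\gamma H$. The disturbance term $\epsilon$ decays as $T^{-1/\max\{n,2\}}$, and the parameter bound $\gamma$ has a lower limit that does not decay with $T$. The second defect can be repaired by self-normalized concentration [3]. The first reflects the slow convergence of empirical measures [4], which also affects other residual-based sets [5].

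The closest work on the first defect is by Chaouach, Oomen and Boskos [6], who center ambiguity sets at the product of the empirical marginals. The radius of their enclosing ball is the sum of the marginal radii [6, Prop. 4.6]. Together with [4], this gives $n/\sqrt T$ for scalar components. Adding squared 2-Wasserstein distances instead gives $\sqrt n/T^{1/4}$. Bartl and Eckstein [7] obtain sharp exponents of $T$ for graphical models, with constants that depend on the graph. To our knowledge, the optimal joint dependence on $n$ and $T$ was not known. We show that both bounds above are suboptimal whenever $1\ll n\ll T$.

*Statement of Contributions:* Let $1-\beta$ be the confidence and $L:=\ln(1/\beta)$. Under the disturbance assumption of [1], with a well-conditioned data matrix and $T\ge n+L$, we construct an ambiguity set with radius of order
$$
\sigma n^{1/4}\sqrt{\frac{n+L}{T}}+H\left(\sigma\sqrt{\frac{p+L}{T}}+D\right).
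$$
Here $\sigma$ is the noise level, $D$ bounds the parameter drift, and $H$ compares the current predictors with the past ones. We prove that no term can be improved by more than a universal constant. We also cover short windows, disturbances made of independent blocks, and $N$-step predictions, a problem posed in [1]. For the disturbance term, a moment of order $q>4$ suffices.

The main new steps are a transport inequality between product distributions, its use at every scale of a partition, and the matching lower bound. Multiscale partitions come from [8], [4], clipping is a standard device for heavy tails [9], and our parameter bound uses the method of [3]. That Lipschitz functions on the discrete cube can fluctuate by $n^{1/4}$ is classical [10, Ch. 1].

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $d_W$ is the 1-Wasserstein metric for the Euclidean norm. The translate of $\mathbb P$ by $x$ is $x+\mathbb P$. For a matrix $A$, $A^\dagger$ is the Moore–Penrose inverse and $\sigma_{\min}(A)$ is the least nonzero singular value, with $\sigma_{\min}(0):=\infty$. We use
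$$
\psi(v):=\min\{v^{1/2},v^{1/4}\}.
$$
This function is increasing and subadditive, and $\psi(cv)\le\sqrt c\,\psi(v)$ for $c\ge1$.

## II. Problem Statement

The observed state $x_k\in\mathbb R^n$ evolves as
$$
x_{k+1}=f(k,x_k,d_k)+w_k. \tag{1}
$$
The state and the input $d_k$ are adapted to a filtration $(\mathcal F_k)$, so feedback is allowed.

**Assumption II.1 (Independent disturbance blocks).** Each $w_k$ is $\mathcal F_{k+1}$-measurable, independent of $\mathcal F_k$, and has an unknown distribution $\mathbb W$. Moreover:

**(1)** $\mathbb W=\mathbb W_1\otimes\dots\otimes\mathbb W_J$, where each $\mathbb W_j$ is a distribution on $\mathbb R^s$ and $n=Js$.

**(2)** One of the following holds, with known constants:

- **(2a)** $\mathbb E\exp(v^\top w_k)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$;
- **(2b)** $\mathbb E|w_{k,i}|^q\le\sigma_q^q$ for every coordinate $i$, where $q>4$.

The setting of [1] is (2a) with $s=1$ and $J=n$. The choice $J=1$ imposes no independence between components. Condition (2a) gives $\mathbb E|w_{k,i}|^8\le768\sigma^8$, so under (2a) we set $q:=8$ and $\sigma_q:=3\sigma$.

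At time $t$ we use the transitions in a window $\mathcal T:=\{t-T,\dots,t-1\}$. The next state under input $d$ has distribution $\mathbb P_{t+1}(d):=f(t,x_t,d)+\mathbb W$. We seek a center $\hat{\mathbb P}_{t+1}(d)$ and a radius $\hat\epsilon(d)$ such that
$$
\operatorname{Prob}\Big(d_W\big(\mathbb P_{t+1}(d),\hat{\mathbb P}_{t+1}(d)\big)\le\hat\epsilon(d)\ \text{ for all }d\Big)\ge1-\beta. \tag{2}
$$
Uniformity in $d$ allows the input to be chosen by optimizing over the sets, as in [2]. Throughout, $\beta\le1/8$ and $J+L\le JT$. The latter condition says that $\beta\ge e^{-J(T-1)}$, and it forces $T\ge2$.

## III. Characterization of the Environment under Perfect Information

When $f$ is known, the disturbances $w=(w_k)_{k\in\mathcal T}$ are observed. For vectors $y=(y_k)_{k\in\mathcal T}$ in $\mathbb R^n$, with blocks $y_k^j\in\mathbb R^s$, define
$$
\Pi(y):=\bigotimes_{j=1}^J\Big(\frac1T\sum_{k\in\mathcal T}\delta_{y_k^j}\Big),\qquad \|y\|_T^2:=\frac1T\sum_{k\in\mathcal T}\|y_k\|^2.
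$$
Let $[\cdot]_\tau$ clip every coordinate to $[-\tau,\tau]$, where $\tau:=\sigma_q\big(JT/(J+L)\big)^{1/q}$. Put $\operatorname{cl}(y):=y$ under (2a) and $\operatorname{cl}(y):=[y]_\tau$ under (2b).

For a prediction horizon $N\ge1$, our radius is
$$
\epsilon_N:=K\sigma_q(NJ)^{1/4}\sum_{\ell=0}^{\ell^*}2^{-\ell}\psi(Nu_\ell), \tag{3}
$$
where
$$
u_\ell:=\frac{J2^{s\ell}+L}{T},\qquad \ell^*:=\Big\lceil\frac{\log_2T}{s}\Big\rceil,\qquad K:=\frac{18\sqrt s\,2^{s+q/4}}{q/4-1}.
$$
Its order is described by a maximum over integers $m$:
$$
R_N:=(NJ)^{1/4}\max_{1\le m\le T^{1/s}}\frac1m\,\psi\Big(\frac{N(Jm^s+L)}{T}\Big).
$$

**Lemma III.1 (Optimal dynamic ambiguity set).** *Let Assumption II.1 hold. With probability at least $1-\beta/2$,*
$$
d_W\big(\Pi(\operatorname{cl}(w))^{\otimes N},\mathbb W^{\otimes N}\big)\le\epsilon_N\quad\text{for all }N\ge1. \tag{4}
$$
*In particular, (2) holds with center $f(t,x_t,d)+\Pi(\operatorname{cl}(w))$ and radius $\epsilon_1$. Moreover, $\epsilon_N\le C_{s,q}\,\sigma_qR_N$ if $s\notin\{2,4\}$. For $s\in\{2,4\}$, the same bound holds with an extra factor $\ln(eT)$.*

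*In the setting of [1], $R_N=(Nn)^{1/4}\psi\big(N(n+L)/T\big)$ and $\epsilon_N\le1500\,\sigma R_N$.*

All lemmas and theorems are proved in the Appendix.

**Remark III.1 (Comparison of rates).** For fixed $\beta$ and $J\le T$, the orders are as follows. The last column is obtained by adding marginal bounds from [4], with logarithms omitted.

| Block size | $R_1$ | From marginal bounds |
|---|---|---|
| $s=1,2$ | $J^{3/4}T^{-1/2}$ | $\min\{JT^{-1/2},\,J^{1/2}T^{-1/4}\}$ |
| $s=3$ | $J^{7/12}T^{-1/3}$ | $\min\{JT^{-1/3},\,J^{1/2}T^{-1/4}\}$ |
| $s\ge4$ | $J^{1/2}T^{-1/s}$ | $J^{1/2}T^{-1/s}$ |

For $s=1$, a radius $\varepsilon\sigma$ with $\varepsilon\le1$ thus needs order $n^{3/2}/\varepsilon^2$ samples instead of $n^2/\varepsilon^2$. For $s\ge4$ the upper rate in the table is not new, and Section V supplies the corresponding lower bound.

**Remark III.2 (On the choice of center).** The center in [1] has $T$ atoms, and no such center attains the new rate. Indeed, $\mathcal N(0,\sigma^2I)$ gives mass at most $(er^2/(n\sigma^2))^{n/2}$ to a ball of radius $r$. For $r=\sigma\sqrt{n/e}\,(2T)^{-1/n}$, half of the mass therefore lies outside any $T$ such balls, so $d_W\ge r/2$. The center $\Pi(y)$ has up to $T^J$ atoms, but it is stored in $nT$ numbers and sampled by drawing $J$ independent indices.

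## IV. Characterization of the Environment in a Parameterized Family

We now let $f$ be unknown.

**Assumption IV.1 (Predictor class).** There are known predictors $f^{(1)},\dots,f^{(p)}$, forming the columns of $F(k,x,d)\in\mathbb R^{n\times p}$, and unknown vectors $\alpha_k^\star\in\mathbb R^p$, such that $f(k,x,d)=F(k,x,d)\alpha_k^\star$.

Write $F_k:=F(k,x_k,d_k)$ and $F_t(d):=F(t,x_t,d)$. An estimate $\alpha$ gives residuals $\hat w_k:=x_{k+1}-F_k\alpha$ and the center
$$
\hat{\mathbb P}_{t+1}(d):=F_t(d)\alpha+\Pi(\operatorname{cl}(\hat w)). \tag{5}
$$
Under (2a), this is the product of the block marginals of the center used in [1].

**Theorem IV.1 (Adaptive ambiguity set for any estimate).** *Let Assumptions II.1 and IV.1 hold. Put $e_k:=F_k(\alpha_k^\star-\alpha)$ for $k\in\mathcal T$, and $e_t(d):=F_t(d)(\alpha_t^\star-\alpha)$. With probability at least $1-\beta/2$, simultaneously for all $\alpha$ and $d$,*
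$$
d_W\big(\mathbb P_{t+1}(d),\hat{\mathbb P}_{t+1}(d)\big)\le\epsilon_1+\|e\|_T+\|e_t(d)\|.
$$
*Under (2a), the last two terms may be replaced by $\|(e_k-e_t(d))_{k\in\mathcal T}\|_T$.*

This radius involves the unknown parameter. The next result makes it computable.

**Theorem IV.2 (Learning of $\alpha^\star$ and computable radius).** *Let Assumption II.1 with (2a) and Assumption IV.1 hold. Suppose that $\|(F_k(\alpha_k^\star-\alpha_t^\star))_{k\in\mathcal T}\|_T\le D$. Fix $\lambda>0$ and set*
$$
A:=\frac1T\sum_{k\in\mathcal T}F_k^\top F_k,\qquad b:=\frac1T\sum_{k\in\mathcal T}F_k^\top x_{k+1},\qquad\alpha:=A^\dagger b,
$$
$$
\gamma^2:=\frac{\sigma^2}{T}\Big(1+\frac{\lambda}{\sigma_{\min}(A)}\Big)\Big(\ln\det(I+A/\lambda)+2\ln\frac2\beta\Big),
$$
$$
H(k,x,d):=1+\sup\{\|F(k,x,d)v\|:\ v^\top Av\le1\}.
$$
*Then (2) holds with the center (5) and the radius*
$$
\hat\epsilon(d)=\epsilon_1+(\gamma+D)\,H(t,x_t,d). \tag{6}
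$$

No stability, mixing or bound on $\alpha^\star$ is required. The radius is infinite when the query involves a parameter direction that the window has not excited. If the eigenvalues of $A$ lie within a constant factor of $\lambda$, then $\gamma=O(\sigma\sqrt{(p+L)/T})$. The analysis in [1] corresponds to $D=0$.

**Corollary IV.1 (Finite-horizon learning).** *In Theorem IV.2, suppose also that $\alpha_k^\star=\alpha_t^\star$ and that $f(k,\cdot,d)$ is $\rho$-Lipschitz for $t\le k<t+N$. For inputs $\mathbf d=(d_t,\dots,d_{t+N-1})$, let $\mathbb Q(\mathbf d)$ be the joint distribution of the next $N$ states from $x_t$. Let $\hat{\mathbb Q}(\mathbf d)$ be its counterpart for the mean behavior $F\alpha$ and independent disturbances drawn from $\Pi(\hat w)$. With probability at least $1-\beta$, for all $\mathbf d$,*
$$
d_W\big(\mathbb Q(\mathbf d),\hat{\mathbb Q}(\mathbf d)\big)\le\Big(\sum_{i=0}^{N-1}\rho^i\Big)\Big(\epsilon_N+\sqrt N(\gamma+D)\bar H\Big),
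$$
*where $\bar H:=\max_{t\le k<t+N}\sup_xH(k,x,d_k)$.*

**Online Procedure:** At each time $t$:

1. Shift the window and update $A$ and $b$.
2. Compute $\alpha=A^\dagger b$ and the residuals.
3. Return the center (5) and the radius (6).

## V. Optimality of the Radius

The lower bounds already hold for a very simple predictor class. Take $t=T$, $x_0=0$, $p\le nT$, matrix inputs $d\in\mathbb R^{n\times p}$, and $F(k,x,d):=d$. Fix past inputs for which $A=I$, and allow future inputs with $\|d\|\le h$, where $h\ge1$. Let $\mathcal E$ be the class of these environments that satisfy the hypotheses of Corollary IV.1.

**Theorem V.1 (Minimax lower bound).** *Suppose that some procedure returns centers $\hat{\mathbb Q}(\mathbf d)$ such that, in every environment of $\mathcal E$,*
$$
\operatorname{Prob}\Big(\sup_{\mathbf d}d_W\big(\mathbb Q(\mathbf d),\hat{\mathbb Q}(\mathbf d)\big)\le r\Big)\ge1-\beta.
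$$

*(i) Then*
$$
r\ge\max\left\{\frac{\sigma R_N}{1360\sqrt s},\ \ \frac{\sqrt N\,h\sigma}{40}\sqrt{\frac{p+L}{T}},\ \ \sqrt N\,hD\right\}.
$$
*The first bound holds even if $f=0$ is known and every block has norm at most $\sigma$.*

*(ii) Let $s=N=1$, $f=0$ and $T\ge n+L$. If the guarantee is required instead for all symmetric product disturbances with $\mathbb E|w_{k,i}|^q\le\sigma_q^q$, where $1\le q<4$, then*
$$
r\ge\frac{\sigma_q\,n^{1/q}}{1360}\sqrt{\frac{n+L}{T}}.
$$

On $\mathcal E$ we have $\rho=0$ and $\bar H\le2h$. Taking $\lambda=1$ gives $\gamma=O(\sigma\sqrt{(p+L)/T})$. Hence part (i) matches Lemma III.1, Theorem IV.2 and Corollary IV.1 for $s\notin\{2,4\}$, with universal constants in the setting of [1]. It also applies to data-dependent radii that are valid, and at most $r$, with joint probability $1-\beta$. Part (ii) shows that the factor $n^{1/4}$ is unattainable with fewer than four moments.

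## VI. Conclusions

We found the minimax radius, up to universal constants, for the disturbance model of [1] with well-conditioned data. The extension to blocks is sharp up to constants depending on $s$, except for a logarithmic gap when $s\in\{2,4\}$. We do not treat the endpoint $q=4$, and we do not claim that $\gamma$ is optimal for ill-conditioned data. The computable parameter bound still uses subGaussian tails. The constants are explicit but have not been optimized.

## Appendix

Write $\operatorname{Hel}^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products and is at most $\operatorname{KL}(P\|Q)$ [11, Sec. 2.4]. Drawing the same indices for $y$ and $z$ gives a coupling with mean squared cost $N\|y-z\|_T^2$. Therefore
$$
d_W\big(\Pi(y)^{\otimes N},\Pi(z)^{\otimes N}\big)\le\sqrt N\,\|y-z\|_T. \tag{7}
$$
We begin with four auxiliary results.

**Lemma A.1 (Variance of Lipschitz functions).** *Let $X$ have independent blocks $X_j$, let $z_j$ be fixed points, and let $\varphi$ be 1-Lipschitz. Then*
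$$
\operatorname{Var}\varphi(X)\le8\Big(\sum_j\mathbb E\|X_j-z_j\|^4\Big)^{1/2}.
$$

*Proof.* Let $X'$ be an independent copy of $X$, and let $\varepsilon$ be an independent vector of uniform signs. Let $X^\varepsilon$ have block $X_j$ if $\varepsilon_j=1$ and $X'_j$ otherwise. Put $\Gamma(\varepsilon):=\varphi(X^\varepsilon)-\varphi(X^{-\varepsilon})$, so that $2\operatorname{Var}\varphi(X)=\mathbb E\Gamma^2$.

Condition on $X,X'$. Set $a_j:=\|X_j-X_j'\|^2$ and
$$
U(\varepsilon):=\min_{\varepsilon':\,\Gamma(\varepsilon')\le0}\ \sum_ja_j\mathbf 1\{\varepsilon_j\ne\varepsilon_j'\}.
$$
The Lipschitz property gives $\Gamma_+^2\le4U$. Since $\Gamma$ is odd, $\mathbb E_\varepsilon\Gamma^2\le8\,\mathbb E_\varepsilon U$, and $U=0$ with probability at least $1/2$. By Cauchy–Schwarz, $(\mathbb E_\varepsilon U)^2\le\frac12\mathbb E_\varepsilon U^2$. Flipping $\varepsilon_j$ changes $U$ by at most $a_j$, so the Efron–Stein inequality gives
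$$
(\mathbb E_\varepsilon U)^2\le\operatorname{Var}_\varepsilon U\le\tfrac14\sum_ja_j^2.
$$
Thus $\operatorname{Var}\varphi(X)\le2(\sum_j\mathbb Ea_j^2)^{1/2}$. Finally, $\mathbb Ea_j^2\le16\,\mathbb E\|X_j-z_j\|^4$. ∎

**Lemma A.2 (Transport between product distributions).** *Let $P=\bigotimes_jP_j$ and $Q=\bigotimes_jQ_j$ have finite fourth moments. For any points $z_j$, put*
$$
M:=\sum_j\int\|x-z_j\|^4\,d(P_j+Q_j),\qquad v:=\sum_j\operatorname{Hel}^2(P_j,Q_j).
$$
*Then $d_W(P,Q)\le5M^{1/4}\psi(v)$.*

*Proof.* Couple the blocks independently, leaving the common mass of $P_j$ and $Q_j$ in place. Two applications of Cauchy–Schwarz give
$$
d_W(P,Q)^2\le2\sum_j\int\|x-z_j\|^2\,d|P_j-Q_j|\le2\sqrt{2Mv}.
$$
If $v\ge1/16$, then $\sqrt v\le4\psi(v)^2$ and the claim follows.

Let $v<1/16$ and let $\varphi$ be 1-Lipschitz. Let $\Delta$ be the difference of its means under $P$ and $Q$, and let $c$ be their midpoint. Then
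$$
\Delta=\int(\varphi-c)(\sqrt{dP}+\sqrt{dQ})(\sqrt{dP}-\sqrt{dQ}).
$$
By Cauchy–Schwarz and Lemma A.1,
$$
\Delta^2\le2v\big(\operatorname{Var}_P\varphi+\operatorname{Var}_Q\varphi+\Delta^2/2\big)\le16\sqrt{2M}\,v+v\Delta^2.
$$
Hence $\Delta^2\le25\sqrt M\,v$, and Kantorovich duality completes the proof. ∎

**Lemma A.3 (Multinomial concentration [12, Thm. I.3]).** *Let $\hat P$ be the empirical distribution of $T$ independent samples from a distribution $P$ on $V$ points. For $0\le\theta<T$,*
$$
\mathbb E\exp\big(\theta\operatorname{KL}(\hat P\|P)\big)\le(1-\theta/T)^{-(V-1)}.
$$

**Lemma A.4 (Reduction to testing).** *Let $\theta\in\{\pm1\}^V$ index data distributions with pairwise KL divergences at most $(V+L)/100$. Suppose that the targets of $\theta$ and $\theta'$ are at distance at least $\Delta$ whenever $\theta,\theta'$ differ in at least $V/8$ entries. If, for every $\theta$, an estimator is within $r$ of the target with probability at least $1-\beta$, then $r\ge\Delta/2$.*

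*Proof.* If $r<\Delta/2$, the estimator identifies $\theta$ within any $V/8$-separated subset, with error probability at most $\beta$.

If $V\ge\max\{16,L\}$, there is such a subset with at least $2^{V/8}$ elements [11, Lemma 2.9]. Fano's inequality bounds the largest error probability below by
$$
1-\frac{V/50+\ln2}{(V/8)\ln2}>\frac14>\beta.
$$
Otherwise $V<8L$, since $L>2$. The divergence between $\theta$ and $-\theta$ is then at most $L/4$. Any test between them has largest error probability at least $\frac14e^{-L/4}$ [11, Thm. 2.2], which exceeds $\beta$ because $\beta\le1/8$. Both cases give a contradiction. ∎

### Proof of Lemma III.1

We clip the disturbances and then pass from their true distribution to the empirical one, one scale at a time. Rescale so that $\sigma_q=1$. Then $\tau^q=J/u_0\ge1$. Write
$$
B_\ell:=(NJ)^{1/4}2^{-\ell}\psi(Nu_\ell),\qquad\kappa:=q/4-1,\qquad G:=s^2\kappa^{-4}2^q,
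$$
so that $\epsilon_N=18\cdot2^sG^{1/4}\sum_{\ell\le\ell^*}B_\ell$.

**Step 1 (Clipping).** Put $y_k:=[w_k]_\tau$. Let $\mu_j$ and $\hat\mu_j$ be the true and empirical distributions of the blocks $y_k^j$, and let $\mu:=\bigotimes_j\mu_j$. We have $\mathbb E(|w_{k,i}|-\tau)_+^a\le\tau^{a-q}$ for $a=1,2$, and $Nn\tau^{-q}=sNu_0$. Bounding the Euclidean displacement by its $\ell_1$ norm, or by its root mean square, gives
$$
d_W(\mathbb W^{\otimes N},\mu^{\otimes N})\le s\tau\min\{Nu_0,\sqrt{Nu_0}\}\le sB_0. \tag{8}
$$
The last inequality uses $\tau\le(NJ)^{1/4}(Nu_0)^{-1/4}$.

**Step 2 (Interpolating distributions).** The map $\Phi(x):=\operatorname{sign}(x)\big(1-(1+|x|)^{-\kappa}\big)$ is an increasing bijection from $\mathbb R$ onto $(-1,1)$. Define $\pi_\ell(x)$ by rounding $\Phi(x)$ toward zero to a multiple of $2^{-\ell}$ and applying $\Phi^{-1}$. Since $\Phi'(x)=\kappa(1+|x|)^{-q/4}$ decreases in $|x|$,
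$$
|x-\pi_\ell(x)|\le2^{-\ell}\kappa^{-1}(1+|x|)^{q/4}.
$$
Apply $\pi_\ell$ coordinatewise on $\mathbb R^s$. Its level sets form nested partitions $\mathcal C_\ell$ with at most $2^{s(\ell+1)}$ cells, and $\mathcal C_0=\{\mathbb R^s\}$. Moreover,
$$
\|x-\pi_\ell(x)\|^4\le2^{-4\ell}g(x),\qquad g(x):=s\kappa^{-4}\sum_{i=1}^s(1+|x_i|)^q. \tag{9}
$$
Define
$$
\nu_j^\ell:=\sum_{C\in\mathcal C_\ell}\hat\mu_j(C)\,\mu_j(\cdot\mid C),\qquad\nu^\ell:=\bigotimes_j\nu_j^\ell.
$$
Cells of zero $\mu_j$-mass almost surely contain no sample and are omitted. Note that $\nu^0=\mu$.

**Step 3 (Measure concentration).** We establish two bounds, neither of which involves $N$.

**(a)** Let $Z:=\sum_{j,k}g(y_k^j)$. Its $JT$ summands are independent, lie in $[0,G\tau^q]$, and have mean at most $G$. Using $e^x\le1+2x$ on $[0,1]$ and $JT/\tau^q=J+L$, we get
$$
\mathbb E\exp\big(Z/(G\tau^q)\big)\le e^{2(J+L)}.
$$
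The conditional expectation of $Z$ given all the $\pi_\ell(y_k^j)$ is $T\sum_j\int g\,d\nu_j^\ell$. These quantities for $\ell\le\ell^*$, followed by $Z$, form a martingale. Apply Doob's maximal inequality to its exponential. Outside an event of probability at most $e^{-2(J+L)}\le\beta/6$,
$$
\max_{\ell\le\ell^*}\sum_j\int g\,d\nu_j^\ell\le4GJ,\qquad\sum_j\int g\,d\hat\mu_j\le4GJ. \tag{10}
$$

**(b)** The divergence $\operatorname{KL}(\nu_j^{\ell+1}\|\mu_j)$ equals that between the empirical and true cell probabilities of $\mathcal C_{\ell+1}$. These divergences are independent across $j$. By Lemma A.3 with $\theta=T/2$ and Markov's inequality, the bound
$$
\sum_j\operatorname{KL}(\nu_j^{\ell+1}\|\mu_j)\le4^{s+1}u_\ell \tag{11}
$$
fails with probability at most
$$
\exp\big(4^sJ2^{s\ell}-2\cdot4^s(J2^{s\ell}+L)\big)\le\beta e^{-2^{\ell+2}}.
$$
Thus (11) holds for all $\ell\ge0$ outside an event of probability at most $\beta/6$. We assume (10) and (11) from now on.

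**Step 4 (Transport across scales).** Fix $\ell<\ell^*$. The distributions $\nu_j^\ell$ and $\nu_j^{\ell+1}$ give the same mass to each cell of $\mathcal C_\ell$. Condition on the cells of all $NJ$ blocks. This writes $(\nu^\ell)^{\otimes N}$ and $(\nu^{\ell+1})^{\otimes N}$ as mixtures of product distributions with the same weights.

Apply Lemma A.2 to each pair of mixture components, taking for $z_j$ the value of $\pi_\ell$ on the corresponding cell. By (9) and (10), the mixture average of $M$ is at most $8GNJ2^{-4\ell}$. The average of $v$ is $N\sum_j\operatorname{Hel}^2(\nu_j^{\ell+1},\nu_j^\ell)$. Since $d\nu_j^\ell/d\mu_j$ is constant on the cells of $\mathcal C_\ell$,
$$
\operatorname{Hel}^2(\nu_j^{\ell+1},\nu_j^\ell)\le\operatorname{KL}(\nu_j^{\ell+1}\|\nu_j^\ell)=\operatorname{KL}(\nu_j^{\ell+1}\|\mu_j)-\operatorname{KL}(\nu_j^\ell\|\mu_j).
$$
By (11), the average of $v$ is therefore at most $4^{s+1}Nu_\ell$.

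The function $M^{1/4}\psi(v)$ is jointly concave, being the minimum of $M^{1/4}v^{1/2}$ and $M^{1/4}v^{1/4}$. Convexity of $d_W$ and Jensen's inequality yield
$$
d_W\big((\nu^\ell)^{\otimes N},(\nu^{\ell+1})^{\otimes N}\big)\le5(8G)^{1/4}2^{s+1}B_\ell\le17\cdot2^sG^{1/4}B_\ell. \tag{12}
$$

At the last scale, couple $\nu_j^{\ell^*}$ and $\hat\mu_j$ within each cell, independently across blocks. By (9), (10) and Cauchy–Schwarz, the mean squared cost is at most
$$
2N4^{-\ell^*}\sum_j\int\sqrt g\,d(\nu_j^{\ell^*}+\hat\mu_j)\le8\sqrt G\,NJ\,4^{-\ell^*}.
$$
Since $u_{\ell^*}\ge J$, we have $B_{\ell^*}\ge2^{-\ell^*}\sqrt{NJ}$. Hence
$$
d_W\big((\nu^{\ell^*})^{\otimes N},\Pi(y)^{\otimes N}\big)\le3G^{1/4}B_{\ell^*}. \tag{13}
$$

**Step 5 (Removing the clipping under (2a)).** Here $\sigma=1/3$ and $q=8$. The variable $Y:=3(|w_{k,i}|-\tau)_+$ satisfies $\operatorname{Prob}(Y>x)\le2e^{-9\tau^2/2}e^{-x^2/2}$ for $x\ge0$. Integrating this tail and using $\tau\ge1$,
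$$
\mathbb Ee^{Y^2/4}\le1+2e^{-9\tau^2/2}\le1+\tau^{-8}.
$$
Convexity of the exponential within each block, and independence across blocks and times, give
$$
\mathbb E\exp\Big(\frac{9T}{4s}\|w-y\|_T^2\Big)\le(1+\tau^{-8})^{JT}\le e^{J+L}.
$$
Thus $\|w-y\|_T^2\le4su_0/3$ outside an event of probability at most $e^{-2(J+L)}\le\beta/6$. Since $u_0\le J$, we have $\sqrt{Nu_0}\le B_0$. By (7),
$$
d_W\big(\Pi(y)^{\otimes N},\Pi(w)^{\otimes N}\big)\le2sB_0. \tag{14}
$$
Add (8), (12), (13) and, under (2a), (14). As $G^{1/4}\ge2$, we have $3s\le2^sG^{1/4}$, and (4) follows.

**Step 6 (Order of the radius).** By subadditivity,
$$
\psi(Nu_\ell)\le\psi(NJ2^{s\ell}/T)+\psi(NL/T).
$$
The second term contributes at most $2R_N$ to $\sum_\ell B_\ell$. The contributions of the first are at most $R_N$ for $\ell<\ell^*$, by taking $m=2^\ell$, and at most $2^{s/2}R_N$ for $\ell=\ell^*$. They form at most two geometric progressions, with ratios $2^{s/2-1}$ and $2^{s/4-1}$. Their sum is $O_s(R_N)$ if $s\notin\{2,4\}$, and $O_s(R_N\ln(eT))$ otherwise.

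For $s=1$, the inequality $\psi(mv)\le\sqrt m\,\psi(v)$ gives $R_N=B_0$ and $B_\ell\le2^{-\ell/2}B_0$. Under (2a), $K=144$ and $\sigma_q=3\sigma$. Finally, $432/(1-2^{-1/2})<1500$. ∎

### Proof of Theorem IV.1

Work on the event (4), which involves neither $\alpha$ nor $d$. We have $\hat w_k=w_k+e_k$, and $\operatorname{cl}$ is 1-Lipschitz. By (7),
$$
d_W\big(\Pi(\operatorname{cl}(\hat w)),\mathbb W\big)\le\epsilon_1+\|e\|_T.
$$
The translations $F_t(d)\alpha$ and $f(t,x_t,d)$ differ by $e_t(d)$, which proves the first claim. Under (2a), the center equals $f(t,x_t,d)+\Pi\big((w_k+e_k-e_t(d))_k\big)$, so (7) gives the second. ∎

### Proof of Theorem IV.2

**Step 1 (Bound on the prediction errors).** Let $O$ be the orthogonal projector, for $\|\cdot\|_T$, onto $\{(F_kv)_k:v\in\mathbb R^p\}$. Put $\zeta_k:=F_k(\alpha_k^\star-\alpha_t^\star)$, so that $x_{k+1}=F_k\alpha_t^\star+\zeta_k+w_k$. Since $\alpha$ is a least-squares solution,
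$$
\big(F_k(\alpha-\alpha_t^\star)\big)_k=O(\zeta+w),\qquad e=(I-O)\zeta-Ow.
$$
Therefore
$$
\max\big\{\|A^{1/2}(\alpha-\alpha_t^\star)\|,\ \|e\|_T\big\}\le D+\|Ow\|_T. \tag{15}
$$
Also, $\|Ow\|_T^2=c^\top A^\dagger c$, where $c:=\frac1T\sum_kF_k^\top w_k$ lies in the range of $A$.

**Step 2 (Measure concentration, following [3]).** Each $F_k$ is $\mathcal F_k$-measurable. Successive conditioning and (2a) give
$$
\mathbb E\exp\big(Tv^\top c-\sigma^2Tv^\top Av/2\big)\le1\quad\text{for every }v\in\mathbb R^p.
$$
Integrate over $v\sim\mathcal N(0,(\sigma^2T\lambda)^{-1}I)$ to obtain
$$
\mathbb E\Big[\det(I+A/\lambda)^{-1/2}\exp\Big(\frac{T}{2\sigma^2}c^\top(A+\lambda I)^{-1}c\Big)\Big]\le1.
$$
On the range of $A$ we have $A^\dagger\preceq(1+\lambda/\sigma_{\min}(A))(A+\lambda I)^{-1}$. By Markov's inequality, $\|Ow\|_T\le\gamma$ with probability at least $1-\beta/2$.

On this event, (15) gives $\|e\|_T\le\gamma+D$ and $\|e_t(d)\|\le(\gamma+D)(H(t,x_t,d)-1)$ for every $d$. Theorem IV.1 and a union bound complete the proof. ∎

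### Proof of Corollary IV.1

On the events of the preceding proof, (4) and (7) give
$$
d_W\big(\Pi(\hat w)^{\otimes N},\mathbb W^{\otimes N}\big)\le\epsilon_N+\sqrt N(\gamma+D).
$$
Take an optimal coupling of the model disturbances $\xi_k$ and the true future disturbances $w_k$. Each trajectory is a function of its own disturbances, so this couples $\hat{\mathbb Q}(\mathbf d)$ and $\mathbb Q(\mathbf d)$. The model states $\tilde x_k$ satisfy $\tilde x_t=x_t$ and, by (15),
$$
\|\tilde x_{k+1}-x_{k+1}\|\le\rho\|\tilde x_k-x_k\|+(\gamma+D)(\bar H-1)+\|\xi_k-w_k\|.
$$
Convolution with $(1,\rho,\dots,\rho^{N-1})$ has $\ell_2$ operator norm at most $\sum_{i<N}\rho^i$. Taking Euclidean norms over the horizon and then expectations proves the claim. ∎

### Proof of Theorem V.1

**Step 1 (A family of disturbances).** Let $f=0$. Fix an integer $m\ge1$, a spacing $a>0$, a number $\delta\in(0,1/2]$, and a mass $\omega\in(0,1]$ with $\bar J:=\omega NJ\ge1$. Label the $2m^s$ points of
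$$
a\big(\{1,\dots,2m\}\times\{1,\dots,m\}^{s-1}\big)
$$
as $z_{i,\varsigma}$, with $1\le i\le m^s$ and $\varsigma\in\{\pm1\}$. For $\theta\in\{\pm1\}^{J\times m^s}$, let block $j$ of $\mathbb W_\theta$ put mass $1-\omega$ at the origin and mass
$$
\frac{\omega(1+\varsigma\delta\theta_{ji})}{4m^s}
$$
at each of $z_{i,\varsigma}$ and $-z_{i,\varsigma}$. Each block is symmetric and has norm at most $2ma\sqrt s$, and its atoms are at least $a$ apart. The KL divergence between any two data distributions is at most
$$
TJ\omega\delta\ln\frac{1+\delta}{1-\delta}\le4TJ\omega\delta^2. \tag{16}
$$

**Step 2 (Separation in the Wasserstein metric).** Let $\theta,\theta'$ differ in at least one eighth of their entries, and let $\phi_j$ be the fraction of differing entries in row $j$. Define
$$
\chi_j(0):=0,\qquad\chi_j(\pm z_{i,\varsigma}):=\varsigma\theta_{ji}\mathbf 1\{\theta_{ji}\ne\theta'_{ji}\}.
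$$
Let $S$ be the sum of these functions over all $NJ$ blocks, and put
$$
\eta:=\frac{1}{2\max\{\sqrt{\bar J},\bar J\delta\}}\le\frac12,\qquad\varphi:=\frac{a}{2\sqrt\eta}\sin(\eta S).
$$
If two support points differ in $k$ blocks, they are at least $a\sqrt k$ apart, and their values of $\sin(\eta S)$ differ by at most $\min\{2,2\eta k\}\le2\sqrt{\eta k}$. Hence $\varphi$ is 1-Lipschitz on the common support.

Under $\theta$, $\chi_j=\pm1$ with probabilities $\omega\phi_j(1\pm\delta)/2$. Thus
$$
\mathbb E_\theta e^{\mathrm i\eta\chi_j}=1-\omega\phi_j(1-\cos\eta)+\mathrm i\,\omega\phi_j\delta\sin\eta.
$$
The real part lies in $[1-\omega\eta^2/2,1]\subset[7/8,1]$. Using $\sin x\ge x-x^3/6$ and $x-x^3/3\le\arctan x\le x$, the argument lies between $0.9\,\omega\phi_j\delta\eta$ and $\frac87\omega\phi_j\delta\eta$.

The product of the $NJ$ factors therefore has modulus at least $1-\bar J\eta^2/2\ge7/8$ and argument in $[0.9\,\bar J\delta\eta/8,\ 4/7]$. Since $\sin x\ge0.9x$ on $[0,4/7]$,
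$$
\mathbb E_\theta\sin(\eta S)\ge\bar J\delta\eta/12.
$$
The distribution of $S$ under $\theta'$ is that of $-S$ under $\theta$. Consequently,
$$
d_W(\mathbb W_\theta^{\otimes N},\mathbb W_{\theta'}^{\otimes N})\ge\frac{a\bar J\delta\sqrt\eta}{12}\ge\frac a{17}\,\bar J^{1/4}\psi(\bar J\delta^2). \tag{17}
$$

**Step 3 (The disturbance term).** Choose
$$
\delta^2:=\frac{Jm^s+L}{400\,\omega JT}.
$$
Whenever $\delta\le1/2$, (16) allows us to apply Lemma A.4 with $V=Jm^s$. By (17) and $\psi(v/400)\ge\psi(v)/20$,
$$
r\ge\frac{a}{680}\,(\omega NJ)^{1/4}\,\psi\Big(\frac{N(Jm^s+L)}{T}\Big). \tag{18}
$$

For (i), take $\omega=1$, $m\le T^{1/s}$ and $a=\sigma/(2m\sqrt s)$. Then $\delta^2\le1/200$. The blocks are symmetric with norm at most $\sigma$, so (2a) holds. Maximizing (18) over $m$ gives the first bound.

For (ii), take $m=1$, $\omega=1/n$ and $a=\sigma_qn^{1/q}/2$. Then $\bar J=1$, $\delta^2\le1/400$ and $\mathbb E|w_{k,i}|^q\le\omega(2a)^q=\sigma_q^q$. Now (18) is the claimed bound.

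**Step 4 (The parameter and drift terms).** Let $\mathbb W=\mathcal N(0,\sigma^2I)$. For current parameters $\alpha$ and $\alpha'$, the future distributions are translates of each other. Their largest distance over the admissible inputs is $\sqrt N\,h\|\alpha-\alpha'\|$.

Take constant parameters $\sigma\delta\theta$, where $\theta\in\{\pm1\}^p$ and now $\delta^2:=(p+L)/(200pT)$. Since $A=I$, the pairwise divergences are at most $2Tp\delta^2=(p+L)/100$. Two parameters that differ in at least $p/8$ entries are at distance at least
$$
2\sigma\delta\sqrt{p/8}=\frac{\sigma}{20}\sqrt{\frac{p+L}{T}}.
$$
Lemma A.4 gives the second bound in (i).

Finally, let $\alpha_k^\star=0$ for $k<t$ and $\alpha_t^\star=\pm Dv$ for a unit vector $v$. Both environments satisfy the drift bound and generate the same data distribution. Their two success events have probability at least $7/8$ each, so they intersect. The triangle inequality gives $2r\ge2\sqrt N\,hD$. ∎
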